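\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\allowdisplaybreaks

\begin{document}

\title{Robust $\lambda$-Policy Iteration with Smooth Q-Functions: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given for the monotonicity and convergence theorem of Tanzanakis and Lygeros on robust $\lambda$-Policy Iteration, an algorithm whose stage cost contains the gradient of the current iterate. The setting is theirs, with its implicit conventions spelled out. The nominal system is controllable on a compact set equal to the closure of its interior, the iterates and their limit are smooth with unique minimizing controls, the initial function satisfies a Bellman inequality, and the gradient norms do not increase. Monotonicity follows by minimizing the difference of two consecutive iterates, with no auxiliary iteration or operator series. A second minimization shows that the limit solves the gradient-dependent Bellman equation, a step left unjustified in the original proof. An example shows that the assumption on the limit cannot be omitted, and that the equation can have several solutions. The accompanying robust stability theorem is proved for asymptotically stable references and discount factors above an explicit threshold, including the undiscounted case.
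\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{obust} controllers for an uncertain system can often be obtained from an optimal control problem for its nominal part, if the cost charges enough for the uncertainty. Tanzanakis and Lygeros \cite{TL} follow this route for discrete-time nonlinear tracking. Their charge includes the squared gradient of the Q-function, so the cost depends on the unknown. They solve the resulting Bellman equation by a variant of $\lambda$-Policy Iteration ($\lambda$-PI) and apply it to glucose control. The main guarantee for their algorithm, and the subject of this paper, is the monotonicity and convergence theorem \cite[Theorem 2]{TL}.

The $\lambda$-PI method of Bertsekas and Ioffe \cite{BI} interpolates between Value Iteration and Policy Iteration. Its analyses usually start from a representation of the evaluation step, as the limit of a contractive iteration, as a series of operator powers, or through an inverse operator \cite{B15,Sch}. For contractive models with infinitely many policies, monotonicity is derived in \cite{LJM} from the series and a commutation property. A related balancing scheme for nonlinear systems is studied in \cite{Luo}. In these works the stage cost is fixed. The proof in \cite{TL} takes the first route. It introduces an inner sequence, proves by induction that this sequence decreases, finds its limit by a contraction estimate, and uses the result in a second induction. It then passes to the limit in the gradient term without argument, and invokes uniqueness for the Bellman equation.

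Limits of gradients are a familiar difficulty in continuous-time Policy Iteration. They are treated in \cite{EAH} by Dini's theorem and compactness of derivatives, while \cite{TTZ} uses the stability of viscosity solutions. We borrow the elementary device behind that stability property, which is to follow a penalized extremum along a uniformly convergent sequence \cite{CEL}.

In this work:
\begin{itemize}
\item[1)] We prove \cite[Theorem 2]{TL}, under the conventions of Section II, by one induction and one passage to the limit. The inner sequence and its lemma are not needed. Beyond calculus and compactness, only Dini's theorem is used.
\item[2)] We show by example how that theorem has to be read. Its smoothness assumption must cover the limit as well as the iterates. The limit is then a solution of the Bellman equation, but which solution may depend on the initialization.
\item[3)] As an independent complement, we prove the undiscounted assertions of \cite[Theorem 1]{TL} without discarding the Taylor remainder. The proof covers asymptotically stable references and all discount factors above an explicit threshold. For constant references, the tracking error need not tend to zero as the discount factor tends to one.
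\end{itemize}

Section II fixes the setting. Section III treats robust stability, and Section IV, which does not depend on it, states the main theorem. Section V contains the examples and Section VI concludes. The proofs are in the appendices, the main one in Appendix B.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $\mathbb{R}_+=[0,\infty)$. Inequalities between functions are pointwise. The symbols $\nabla_x$ and $\nabla_{xx}$ denote the gradient and Hessian in the first argument. A function on a compact set is $C^2$ if it is $C^2$ on a neighborhood of that set.

\section{Problem Definition}
The uncertain system and the reference generator of \cite{TL} are
\begin{align}
x_{k+1}&=f(x_k,u_k)+d(x_k),\label{eq:sys}\\
r_{k+1}&=h(r_k),\label{eq:ref}
\end{align}
with $x_k,r_k\in\X\subset\mathbb{R}^n$ and $u_k\in\U\subset\mathbb{R}^m$ for all $k$. The nominal system is \eqref{eq:sys} with $d=0$, and the tracking error is $e_k=x_k-r_k$. For $(x,r,a)\in\Z=\X^2\times\U$ we write $x'=f(x,a)$ and $r'=h(r)$.

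\begin{assumption}
The sets $\X$ and $\U$ are compact and contain the origin, and $\X$ is the closure of its interior. The maps $f:\X\times\U\to\X$ and $h:\X\to\X$ are Lipschitz and vanish at the origin. Moreover, $\|d(x)\|\le\Delta(x)$ on $\X$, where $\Delta(0)=0$.
\end{assumption}

\begin{assumption}
The nominal system is controllable: any state of $\X$ can be steered to any other in finitely many steps. In particular, $f(\X\times\U)=\X$.
\end{assumption}

Call $Q:\Z\to\mathbb{R}_+$ \emph{regular} if it is $C^2$ and each $Q(x,r,\cdot)$ has a unique minimizer $\mu^Q(x,r)$ in $\U$.

\begin{assumption}
All Q-functions under consideration are regular. For Algorithm 1, these are the iterates and their pointwise limit.
\end{assumption}

These are the assumptions of \cite{TL} with four conventions made explicit. The interior of $\X$ is dense, so that a function determines its gradient. Controllability has its classical meaning. The argmin is single-valued, since it is used to define policies. Finally, smoothness applies to the limit, as it must if the limit is to be a smooth solution of the Bellman equation.

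For regular $Q$, set
\begin{align*}
V^Q(x,r)&=\min_{u\in\U}Q(x,r,u),\\
p^Q(x,r)&=\nabla_xQ\big(x,r,\mu^Q(x,r)\big).
\end{align*}
The map $\mu^Q$ has a closed graph and takes values in a compact set. Hence $\mu^Q$, $V^Q$ and $p^Q$ are continuous. At interior points $x$ we have the envelope formula \cite{Dan}
\begin{equation}
\nabla_xV^Q(x,r)=p^Q(x,r).\label{eq:env}
\end{equation}
Indeed, $V^Q(x+\xi,r)-V^Q(x,r)$ lies between the values of $Q(x+\xi,r,u)-Q(x,r,u)$ at $u=\mu^Q(x+\xi,r)$ and at $u=\mu^Q(x,r)$. Both values are $p^Q(x,r)^T\xi+o(\|\xi\|)$.

Fix $\gamma\in(0,1]$, $\rho\ge1$ and symmetric positive definite matrices $S$ and $R$. Define
\begin{align}
l(x,r,a)&=(x-r)^TS(x-r)+a^TRa,\nonumber\\
\Gamma^Q(x,r,a)&=\rho^2\Delta^2(x)+\tfrac{\gamma}{4}\|p^Q(x',r')\|^2,\label{eq:Gamma}\\
(TQ)(x,r,a)&=(l+\Gamma^Q)(x,r,a)+\gamma V^Q(x',r').\label{eq:T}
\end{align}
The Bellman equation \cite[(6)--(8)]{TL} then reads
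\begin{equation}
Q^\star=TQ^\star.\label{eq:bell}
\end{equation}
We abbreviate the superscripts $Q^i$ and $Q^\star$ to $i$ and $\star$.

\section{A Robust Stability Guarantee for the Uncertain System}
In this section, we explain what a solution of \eqref{eq:bell} achieves in closed loop. Let $\sigma$ be the smallest eigenvalue of $S$.

\begin{theorem}
Under Assumption 1, let $Q^\star$ be a regular solution of \eqref{eq:bell} such that $Q^\star$ and $\nabla_xQ^\star$ vanish at the origin. Then $M=\sup_{x\neq0}V^\star(x,0)/\|x\|^2$ is finite. Suppose that $r=0$ is locally asymptotically stable for \eqref{eq:ref} and that $\gamma>1-\sigma/M$, which always holds for $\gamma=1$. Apply the control $u_k=\mu^\star(x_k,r_k)$.
\begin{itemize}
\item[1)] The point $(e,r)=(0,0)$ is locally asymptotically stable for the nominal system.
\item[2)] The same is true for the uncertain system if, along its trajectories,
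\begin{equation}
\rho^2\Delta^2(x)\ge\gamma\|d(x)\|^2+\tfrac{\gamma}{2}d(x)^THd(x),\label{eq:rob}
\end{equation}
where $H=\nabla_{xx}Q^\star\big(x',r',\mu^\star(x',r')\big)$ and $x'=f\big(x,\mu^\star(x,r)\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\textit{Remark 1:} In \cite{TL}, the value $\gamma=1$ is allowed only for asymptotically stable references, so Theorem 1 contains the undiscounted assertions of \cite[Theorem 1]{TL}. For $\gamma<1$, that theorem asserts that the error becomes sufficiently small when $\gamma$ is close to $1$. We do not prove this for general references, and Section V-B shows that it is false if it means arbitrarily small. Lower bounds on $\gamma$ of the above kind are known for ordinary discounted costs \cite{Post}. Note that $M$ depends on $Q^\star$, and therefore on $\gamma$.

\section{Monotonicity and Convergence of the $\lambda$-PI Algorithm}
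We now turn to the main result. Algorithm 1 is the iteration of \cite{TL}, run without a stopping test. We allow the weight to change from step to step, as it does in the implementation in \cite{TL}. The theorem there concerns a constant weight in $(0,1)$.

\begin{algorithm}
\caption{Robust $\lambda$-PI \cite{TL}.}
\begin{algorithmic}[1]
\State \textbf{Initialization:} Take $Q^0\ge0$ and $i=0$.
\State \textbf{Policy Improvement:} Let $\mu^i(x,r)$ minimize $Q^i(x,r,\cdot)$. For a function $G$ on $\Z$, write
\[
(P_iG)(x,r,a)=G\big(x',r',\mu^i(x',r')\big).
\]
\State \textbf{Policy Evaluation:} With $\lambda_i\in[0,1)$, find $Q^{i+1}\ge0$ satisfying
\begin{equation}
Q^{i+1}=l+\Gamma^i+\gamma P_i\big[\lambda_iQ^{i+1}+(1-\lambda_i)Q^i\big].\label{eq:eval}
\end{equation}
\State Increase $i$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
Under Assumptions 1 to 3, let $Q^i$ and $\mu^i$ be produced by Algorithm 1. Suppose that
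\begin{align}
TQ^0&\le Q^0&&\text{on }\Z,\label{eq:init}\\
\|p^{i+1}\|&\le\|p^i\|&&\text{on }\X^2,\text{ for all }i\ge0.\label{eq:grad}
\end{align}
\begin{itemize}
\item[1)] For all $i\ge0$,
\begin{equation}
Q^{i+1}\le TQ^i\le Q^i.\label{eq:mono}
\end{equation}
\item[2)] The functions $Q^i$ converge uniformly to a solution $Q^\star$ of \eqref{eq:bell}, and the policies $\mu^i$ converge pointwise to its minimizing policy $\mu^\star$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The comparison of weights in \cite[Corollary 1]{TL}, which also rests on the inner sequence there, follows in the same way.

\begin{crl}
Let $Q^0$ be regular and satisfy \eqref{eq:init}, and let $0\le\alpha\le\beta<1$. If $Q_\alpha$ and $Q_\beta$ are continuous solutions of \eqref{eq:eval} for $i=0$ with weights $\alpha$ and $\beta$, then $Q_\beta\le Q_\alpha$.
\end{crl}
\begin{proof}
See Appendix C.
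\end{proof}

\textit{Remark 2:} Relations \eqref{eq:init}--\eqref{eq:mono} are exactly \cite[(13)--(15)]{TL}. Whenever \eqref{eq:bell} has only one regular solution, as is presumed in \cite{TL}, part 2) gives convergence to that solution. Section V-A shows that uniqueness can fail. Part 1) needs neither controllability nor regularity of the limit. Since infima commute, it already implies that the decreasing limits $Q^\infty$ of $Q^i$ and $\Gamma^\infty$ of $\Gamma^i$ satisfy
\[
Q^\infty=l+\Gamma^\infty+\gamma\inf_uQ^\infty(x',r',u).
\]
This is as far as the argument in \cite{TL} goes before it invokes uniqueness. The second half of Appendix B supplies the missing identity $\Gamma^\infty=\Gamma^{Q^\infty}$.

\textit{Remark 3:} Optimality does not require uniqueness either. Let $J^\mu$ be the nominal cost $\sum_k\gamma^k(l+\Gamma^\star)(x_k,r_k,u_k)$ of a policy $\mu$. Iterating \eqref{eq:bell} gives
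\begin{align*}
V^\star(x_0,r_0)\le{}&\sum_{k<N}\gamma^k(l+\Gamma^\star)(x_k,r_k,u_k)\\
&+\gamma^NV^\star(x_N,r_N),
\end{align*}
with equality under $\mu^\star$. Thus $J^{\mu^\star}\le V^\star$. If $\gamma<1$, the last term tends to zero, so $V^\star\le J^\mu$ for every $\mu$. The same holds for $\gamma=1$ when $r_k\to0$ and $Q^0(0,0,0)=0$. In that case a finite cost forces $x_N\to0$, and $V^\star(x_N,r_N)\le Q^0(x_N,r_N,0)\to0$.

\section{Two Scalar Examples}
In both examples, $\X=\U=[-1,1]$, $h(r)=r$, $S=1$ and $d=\Delta=0$.

\subsection{Dependence on the Initialization}
Take $\gamma=1/6$, $R=17$ and
\[
f(x,a)=(1-a^2)x+a^3.
\]
This is a convex combination of $x$ and $a$, so it lies in $\X$. Since $f(x,\pm1)=\pm1$, every state is reachable from every other in one step. For a smooth function $\kappa:\X\to[1,2]$, let
\[
Q_\kappa(x,r,a)=(x-r)^2+17a^2+\kappa(r)(x'-r)^2.
\]
We have $(x'-r)^2-(x-r)^2=(x'-x)(x'+x-2r)\ge-8a^2$, and hence $Q_\kappa(x,r,a)\ge Q_\kappa(x,r,0)+a^2$. So $Q_\kappa$ is regular, with
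\[
\mu=0,\quad V=(1+\kappa)(x-r)^2,\quad p=2(1+\kappa)(x-r).
\]
Substitution in \eqref{eq:T} gives
\[
Q_\kappa-TQ_\kappa=\tfrac16(\kappa-1)(2-\kappa)(x'-r)^2\ge0,
\]
and \eqref{eq:eval} is solved by $Q^i=Q_{\kappa_i}$ with
\[
\kappa_{i+1}=\kappa_i-\frac{(\kappa_i-1)(2-\kappa_i)}{6-\lambda_i}\in[1,\kappa_i].
\]
Thus every smooth $\kappa_0:\X\to[1,2]$ yields regular iterates that satisfy \eqref{eq:init} and \eqref{eq:grad}.

The choices $\kappa_0\equiv1$ and $\kappa_0\equiv2$ give two different regular solutions of \eqref{eq:bell}, each left fixed by the algorithm. Therefore no single function is the limit of all admissible runs.

Next take $\kappa_0(r)=2-r^2$. Then $\kappa_i(0)=2$ for all $i$, while $0\le\kappa_i(r)-1\le(1-r^2/6)^i\to0$ for $r\ne0$. The limit of $Q^i$ is discontinuous, so it is not a regular solution of \eqref{eq:bell}. Hence Assumption 3 cannot be restricted to the iterates, either here or in \cite{TL}.

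\subsection{A Persistent Tracking Error}
Take $f(x,a)=a$, $R=1$ and any $\gamma\in(0,1)$. With $c=2\gamma/[(1+2\gamma)(1-\gamma)]$, let
\[
Q^\star(x,r,a)=(x-r)^2+a^2+2\gamma(a-r)^2+\gamma cr^2.
\]
Then $\mu^\star=2\gamma r/(1+2\gamma)$, $V^\star=(x-r)^2+cr^2$ and $p^\star=2(x-r)$. It follows that $Q^\star$ is a regular, positive definite solution of \eqref{eq:bell}, and \eqref{eq:rob} holds trivially. Nevertheless, for all $k\ge1$,
\[
|e_k|=\frac{|r_0|}{1+2\gamma}\ge\frac{|r_0|}{3}.
\]
Residual errors of this kind are a known feature of conventional tracking costs \cite{HWL}.

\section{Conclusion}
For regular Q-functions and a controllable nominal system, the convergence theorem for robust $\lambda$-PI reduces to two minimizations. The first gives monotonicity, and the second carries the gradient penalty to the limit. The limit solves the Bellman equation but may depend on the initialization. It would be useful to have conditions on the system and on $Q^0$ that guarantee \eqref{eq:grad} and the regularity of the limit, both of which remain hypotheses here.

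\appendices
\section{Proof of Theorem 1}
Part 1) is the case $d=0$ of part 2), so we prove the latter. Put $W(x)=V^\star(x,0)$. By Taylor's theorem and compactness, $W(x)\le Q^\star(x,0,0)=O(\|x\|^2)$ on $\X$, so $M<\infty$. Together with \eqref{eq:bell} and $\rho\ge1$, this gives
\begin{equation}
\sigma\|x\|^2+\|d(x)\|^2\le W(x)\le M\|x\|^2.\label{eq:W}
\end{equation}

Let $(x,r)$ lie on a closed-loop trajectory. Write $a=\mu^\star(x,r)$, $d=d(x)$ and $p=p^\star(x',r')$. As in \cite{TL}, we expand to second order and use $p^Td\le\frac14\|p\|^2+\|d\|^2$ and \eqref{eq:rob}:
\begin{align*}
&\gamma V^\star(x'+d,r')\le\gamma Q^\star\big(x'+d,r',\mu^\star(x',r')\big)\\
&\quad=\gamma V^\star(x',r')+\gamma p^Td+\tfrac{\gamma}{2}d^THd+o(\|x\|^2)\\
&\quad\le\gamma V^\star(x',r')+\Gamma^\star(x,r,a)+o(\|x\|^2)\\
&\quad\le V^\star(x,r)-\sigma\|x-r\|^2+o(\|x\|^2).
\end{align*}
The last line follows from \eqref{eq:bell}. The remainder is uniform in $r$ as $x\to0$, because $\|d\|^2\le M\|x\|^2$ and the Hessian is uniformly continuous near $\Z$.

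By uniform continuity and $h(0)=0$, replacing $r$ and $r'$ by $0$ at the two ends of this chain causes an error of at most $\gamma\omega(r)$, where $\omega$ does not depend on $x$ and $\omega(r)\to0$ as $r\to0$. Choose $\theta$ with $(1-\sigma/M)/\gamma<\theta<1$. By \eqref{eq:W}, there is $b_0>0$ such that
\[
W(x_k)\le b_0\ \Longrightarrow\ W(x_{k+1})\le\theta W(x_k)+\omega(r_k).
\]
Let $0<b\le b_0$. For small $r_0$ we have $r_k\to0$ and $\omega(r_k)\le(1-\theta)b$ for all $k$. Then $W(x_0)\le b$ implies $W(x_k)\le b$ for all $k$, and also $\limsup W(x_k)\le\theta\limsup W(x_k)$, so $W(x_k)\to0$. By \eqref{eq:W}, the point $(x,r)=(0,0)$, and hence $(e,r)=(0,0)$, is locally asymptotically stable.\hfill$\square$

\section{Proof of Theorem 2}
1) Suppose that $TQ^i\le Q^i$, which for $i=0$ is \eqref{eq:init}. Put $D=Q^i-Q^{i+1}$. Since $TQ^i=l+\Gamma^i+\gamma P_iQ^i$, equation \eqref{eq:eval} says that\footnote{This is the temporal-difference form of $\lambda$-PI \cite{BI}. In \cite[Section 3.1]{Sch} it appears solved for the increment, whereas only the sign of the increment is needed here. Propagating $TQ^i\le Q^i$ by induction is standard for optimistic Policy Iteration; see \cite{B17,LJM}.}
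\begin{equation}
Q^{i+1}=TQ^i-\lambda_i\gamma P_iD.\label{eq:td}
\end{equation}
Hence $D\ge\lambda_i\gamma P_iD$, and so $\min D\ge\lambda_i\gamma\min D$. As $\lambda_i\gamma<1$, this gives $D\ge0$. By \eqref{eq:grad} we have $\Gamma^{i+1}\le\Gamma^i$, and by definition $V^{i+1}(x',r')\le P_iQ^{i+1}$. Therefore, using \eqref{eq:td},
\begin{align*}
TQ^{i+1}&\le l+\Gamma^i+\gamma P_iQ^{i+1}\\
&=TQ^i-\gamma P_iD\le Q^{i+1}\le TQ^i.
\end{align*}
This proves \eqref{eq:mono} and the hypothesis for $i+1$.

2) The functions $Q^i\ge0$ decrease to a limit $Q^\star$, which is regular by Assumption 3. By Dini's theorem (a monotone sequence of continuous functions on a compact set converges uniformly if its limit is continuous), the convergence is uniform. So is $V^i\to V^\star$, and by \eqref{eq:mono} so is $TQ^i\to Q^\star$. Since $Q^\star\big(x,r,\mu^i(x,r)\big)\le V^i(x,r)\to V^\star(x,r)$, every cluster point of $\mu^i(x,r)$ in the compact set $\U$ minimizes $Q^\star(x,r,\cdot)$. Thus $\mu^i\to\mu^\star$.

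It remains to show that $TQ^i\to TQ^\star$. Fix $r$ and omit the argument $r'$ of $V$ and $p$. Because $f$ maps onto $\X$, relations \eqref{eq:Gamma} and \eqref{eq:T} show that $\|p^i\|^2$ converges uniformly on $\X$. Call its continuous limit $g$.

Given an interior point $y$ of $\X$, let $y_i$ minimize
\[
V^i(z)-V^\star(z)+\|z-y\|^2
\]
over $z\in\X$. Since $V^i\ge V^\star$, we have $\|y_i-y\|^2\le V^i(y)-V^\star(y)\to0$. So $y_i$ is interior for large $i$, and by \eqref{eq:env} the first-order condition gives
\[
p^i(y_i)=p^\star(y_i)-2(y_i-y)\longrightarrow p^\star(y).
\]
Hence $g(y)=\lim\|p^i(y_i)\|^2=\|p^\star(y)\|^2$. By continuity, $g=\|p^\star\|^2$ on all of $\X$. Consequently $Q^\star=\lim TQ^i=TQ^\star$.\hfill$\square$

\section{Proof of Corollary 1}
Put $D=Q^0-Q_\alpha$ and $E=Q_\alpha-Q_\beta$. As in Appendix B, $D\ge0$. Subtracting the two instances of \eqref{eq:td} gives
\[
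E=\beta\gamma P_0E+(\beta-\alpha)\gamma P_0D\ge\beta\gamma\min E.
\]
Since $\beta\gamma<1$, it follows that $E\ge0$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{TL} A. Tanzanakis and J. Lygeros, ``Data-driven robust reinforcement learning control of uncertain nonlinear systems: Towards a fully-automated, insulin-based artificial pancreas,'' arXiv:2312.04503, 2023.
\bibitem{BI} D. P. Bertsekas and S. Ioffe, ``Temporal differences-based policy iteration and applications in neuro-dynamic programming,'' MIT, Report LIDS-P-2349, 1996.
\bibitem{B15} D. P. Bertsekas, ``Lambda-policy iteration: A review and a new implementation,'' arXiv:1507.01029, 2015.
\bibitem{Sch} B. Scherrer, ``Performance bounds for $\lambda$ policy iteration and application to the game of Tetris,'' arXiv:0711.0694.
\bibitem{LJM} Y. Li, K. H. Johansson, and J. M{\aa}rtensson, ``Lambda-policy iteration with randomization for contractive models with infinite policies: Well-posedness and convergence (extended version),'' arXiv:1912.08504, 2019.
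\bibitem{Luo} B. Luo, Y. Yang, H.-N. Wu, and T. Huang, ``Balancing value iteration and policy iteration for discrete-time control,'' \emph{IEEE Trans. Syst., Man, Cybern., Syst.}, vol. 50, 2020.
\bibitem{EAH} T. Ehring, B. Azmi, and B. Haasdonk, ``On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems,'' arXiv:2507.09994, 2025.
\bibitem{TTZ} W. Tang, H. V. Tran, and Y. P. Zhang, ``Policy iteration for the deterministic control problems -- a viscosity approach,'' arXiv:2301.00419, 2023.
\bibitem{CEL} M. G. Crandall, L. C. Evans, and P.-L. Lions, ``Some properties of viscosity solutions of Hamilton--Jacobi equations,'' \emph{Trans. Amer. Math. Soc.}, vol. 282, pp. 487--502, 1984.
\bibitem{Dan} J. M. Danskin, ``The theory of max-min, with applications,'' \emph{SIAM J. Appl. Math.}, vol. 14, pp. 641--664, 1966.
\bibitem{Post} R. Postoyan, L. Bu\c{s}oniu, D. Ne\v{s}i\'c, and J. Daafouz, ``Stability analysis of discrete-time infinite-horizon optimal control with discounted cost,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
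\bibitem{HWL} M. Ha, D. Wang, and D. Liu, ``Discounted iterative adaptive critic designs with novel stability analysis for tracking control,'' \emph{IEEE/CAA J. Autom. Sinica}, vol. 9, no. 7, pp. 1262--1272, 2022.
\bibitem{B17} D. P. Bertsekas, ``Value and policy iteration in optimal control and adaptive dynamic programming,'' arXiv:1507.01026, 2015.
\end{thebibliography}

\end{document}
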